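# The Representation-Efficiency Trade-off of Large Margin Sigmoid Belief Networks on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large margin sigmoid belief network (LMSBN) predicts $K$ labels by a branch-and-bound search that is fast when the hinge loss is small. This suggests that richer features can buy fast inference on any graph. We bound the price from both sides. The targets are Boltzmann machines on a bounded-degree graph with $n$ sites and $r$ binary labels per site. The input features are fixed before the target, while the label order and the weights are free. Let $s(m)$ be the least number of sites whose removal leaves components of at most $m$ sites. With $K2^{O(rm)}$ features, every target is represented exactly with loss at most $rs(m)+1$ and search time $O(K2^{rs(m)})$. If $r\ge C\log n$, then for any $2^{crm}$ features some target forces expected loss $\Omega(rs(m)/\log^2 n)$. If that target is represented exactly, the expected search time is exponential in this quantity. On chains, and on grids with a large enough constant $r$, the bounds on the loss match up to constants. In particular, exact LMSBNs with polynomially many features need expected search time $2^{\Omega(K/\log K)}$ on some binary chains, which the Viterbi algorithm decodes in linear time.

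**Keywords** Structured Prediction · Probabilistic Graphical Models · Lower Bounds · Vertex Integrity

## 1 Introduction

Structured prediction maps an input $x$ to a vector $y$ of dependent labels. An undirected model describes the dependencies compactly, but the junction tree algorithm for it takes time exponential in the treewidth. A directed model scores one label at a time, given the input and the earlier labels. It is easy to train and often easy to decode.

Miao and Rao (2010, 2012) made the second point precise for *large margin sigmoid belief networks* (LMSBNs). If the expected hinge loss is $\mathcal L$, their *branch-and-bound* (BB) algorithm reaches an optimum within $O(K^S)$ states with probability at least $1-\mathcal L/S$. The graph does not appear in this bound. Since more features can only lower the attainable loss, they concluded that LMSBNs escape the trade-off between representation and efficiency.

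That conclusion depends on how fast the attainable loss falls as features are added. A directed model must commit to its first labels before it has seen the others. Its features must therefore do some of the work that inference does in an undirected model.

In this paper, we measure that work. The targets are the prediction rules of Boltzmann machines on a bounded-degree graph $G$ with $n$ sites and $r$ labels per site. The space of input features is chosen first. The order and the weights may depend on the target, and the weights are unbounded. We prove the following, with no complexity assumption.

- For $r\ge C\log n$, the best number of features and the best expected BB time for exact representation are jointly governed by the *vertex integrity* of $G$, up to a factor $\log^2 n$ in the exponent. Integrity is never below the treewidth, and it is $\Omega(\sqrt n)$ on every connected bounded-degree graph.
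- On the $d$-dimensional grid, with a large enough constant $r$ and $K^2\le D\le 2^{cK}$ features, the best worst-case expected loss is $\Theta(K/(\log D)^{1/d})$. For chains this holds already for $r=1$.

The running-time theorem of Miao and Rao is not contradicted. On these targets, the small loss that it needs is unattainable.

Section 2 proves the bounds for general graphs. Section 3 discusses earlier work. Section 4 proves the tight bounds for chains and grids.

## 2 Features, Loss and Running Time

Let $G$ have $n\ge2$ vertices, called *sites*, and maximum degree at most $\Delta$. Each site holds $r$ labels and $r$ pairs of inputs, all in $\{-1,+1\}$. Thus $K=rn$. Logarithms are binary, and the positive constants $c,C$ depend only on $\Delta$.

**Definition 1.** A *local machine* on $G$ is a function $\Psi(x,y)$ that is a sum of terms, each depending on the variables at one site or at two adjacent sites. We require that $\Psi(x,\cdot)$ have a unique maximizer $y^*(x)$ for every $x$.

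**Definition 2.** An *LMSBN* consists of an order of the labels and scores $f_i(x,y_{<i})$. Its loss is
$$L(x,y)=\sum_{i=1}^K[1-y_if_i(x,y_{<i})]_+ .$$
It is *built on* a linear space $\mathcal F$ of functions of $x$ if $f_i(\cdot,y_{<i})\in\mathcal F$ for all $i$ and $y_{<i}$. It *represents* $\Psi$ if $y^*(x)$ is the unique minimizer of $L(x,\cdot)$ for every $x$. Its expected loss is $\mathcal L=\mathbb E\,L(x,y^*(x))$, with $x$ uniform.

A network with $D$ clique features $\phi_j(x)\prod_{i\in C_j}y_i$ is built on the span of the $\phi_j$, which has dimension at most $D$. Definition 2 is more generous, because it allows any dependence on the earlier labels.

**Definition 3.** For an integer $m\ge1$, let $s(m)$ be the least size of a set $Z$ of sites such that every component of $G-Z$ has at most $m$ sites. The *vertex integrity* of $G$ is $\iota=\min_m(m+s(m))$ (Barefoot et al., 1987).

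### 2.1 Inference Algorithm

BB searches the binary tree of label prefixes depth first. It prunes a node when the partial loss is at least the current upper bound. This bound starts at a value $S>\min_yL(x,y)$ and drops whenever a better leaf is found. Let $T(x)$ be the number of unpruned nodes that BB visits before it terminates.

A small loss is necessary for a short search, whatever $S$ is.

**Lemma 4.** Always $T(x)\ge2^{\min_yL(x,y)}$. Hence, if an LMSBN represents $\Psi$ and $\mathcal L\ge h$, then
$$\mathbb E\,T\ge2^h\qquad\text{and}\qquad\Pr[T\ge2^{h/2}]\ge\frac h{2K}.\tag{1}$$

*Proof.* Let $\hat L=\min_yL(x,y)$, and assume $\hat L>0$. Give a node with partial loss $U$ the mass $2^{-U}$. For every real $f$,
$$2^{-[1-f]_+}+2^{-[1+f]_+}\ge1 .$$
For $|f|\ge1$ one term equals 1, and for $|f|<1$ this is the AM–GM inequality. So the two children of a node together have at least its mass.

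The nodes with partial loss below $\hat L$ form a rooted subtree $\mathcal N$ that contains no leaf of the search tree. BB visits all of them, and also an optimal leaf. The subtree has $|\mathcal N|+1$ children outside it. Their total mass is at least 1, and each has mass at most $2^{-\hat L}$. Thus $T\ge|\mathcal N|+1\ge2^{\hat L}$.

If the network represents $\Psi$, then $\mathbb E\hat L=\mathcal L$, and Jensen's inequality gives the first bound in (1). The greedy path shows that $\hat L\le K$. Hence $h\le h/2+K\Pr[\hat L\ge h/2]$, which gives the second. ∎

### 2.2 Upper Bound

The network below guesses the labels on a separator and tabulates the rest. It is cutset conditioning (Pearl, 1988), written as a sum of hinge losses.

**Theorem 5.** For all $m,r\ge1$ there are a space $\mathcal F$ of dimension at most $K2^{Crm}$ and an order with the following property. Every local machine on $G$ is represented by an LMSBN on $\mathcal F$ with this order. For every $x$, with $S=rs(m)+1$, it satisfies
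$$L(x,y^*(x))\le rs(m)+\tfrac14,\qquad T(x)\le(K+1)2^{rs(m)} .$$

*Proof.* Let $Z$ attain $s(m)$, and put its $K_Z=rs(m)$ labels first. Expand $\Psi$ in monomials of the labels, and group the monomials by their last label:
$$\Psi=\Psi_0(x)+\sum_iy_ig_i(x,y_{<i}).$$
Each $g_i$ depends only on the site of label $i$ and its neighbors. Rescale $\Psi$ so that $|g_i|\le\epsilon=1/(8K)$.

For each component $Q$ of $G-Z$, maximize $\Psi$ over the labels in $Q$, given $x$ and $y_Z$. Break ties lexicographically, and let $\bar y_i(x,y_Z)$ be the resulting value of label $i$. It depends only on the variables at $Q$ and its neighbors. Set
$$f_i=g_i\quad(i\le K_Z),\qquad f_i=(1-\epsilon)\bar y_i+g_i\quad(i>K_Z).$$
Each score depends on at most $(\Delta+1)m$ sites, which are determined by $G$ and $Z$. This gives the space $\mathcal F$.

Since $|f_i|\le1$, every hinge is in its linear range. If $e(y)$ counts the indices $i>K_Z$ with $y_i\ne\bar y_i$, then
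$$L(x,y)=K-(1-\epsilon)(K-K_Z-2e(y))-\Psi(x,y)+\Psi_0(x).$$
The vector $y^*$ has $e(y^*)=0$ and uniquely maximizes $\Psi$, so it uniquely minimizes $L$. Its loss is at most $K_Z+2\epsilon K=K_Z+1/4$.

A prefix containing some $y_i\ne\bar y_i$ has loss at least $K_Z(1-\epsilon)+2-2\epsilon>S$, so it is pruned. At most $2^{K_Z}$ nodes remain at each depth. ∎

This network is an LMSBN in the original, narrow sense. Expanding its scores gives at most $K2^{Crm}$ parity features, and Parseval's identity gives $\|w\|_2^2\le K$.

### 2.3 Hinge Loss of Hidden Parities

For the lower bound, we need to know that certain labels are costly even after conditioning on earlier ones. To handle unbounded weights, we use the following result.

**Lemma 6** (Cohen et al., 2015, Lemma 1). Let $X$ be a real matrix with $D$ columns, and let $\gamma>0$. One can multiply the rows of $X$ by numbers in $[0,1]$, at most $D/\gamma$ of them different from 1, so that every row of the resulting matrix has leverage score at most $\gamma$.

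Let $x$ be uniform on $p$ pairs $(x_{v,1},x_{v,2})$ of signs. A vector $\theta\in\{1,2\}^p$ selects one input from each pair. For $t\in\mathbb F_2^p$, write $\chi_t=\prod_{v:t_v=1}x_{v,\theta_v}$.

**Lemma 7.** Let $W\subseteq\mathbb F_2^p$ be a subspace of dimension at most $q$ whose nonzero vectors have weight at least $M$. Let $\dim\mathcal F\le D$, where $D\ge1$. The following holds for all $\theta$ outside an *exceptional* fraction of at most $2^{10+q-M/2}D^{3/2}$.

Let $W_0$ be any subspace of $W$, and let $t\in W\setminus W_0$. Let $\mathcal E$ be any nonempty event that prescribes the values of $\chi_{t'}$ for all $t'\in W_0$. Then
$$\mathbb E\big([1-\chi_tf]_+\mid\mathcal E\big)\ge\tfrac12\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Put $\tau=8D$ and $\eta=1/(16\sqrt\tau)$. Apply Lemma 6 to the table of values of a basis of $\mathcal F$, with $\gamma=\tau/4^p$. It gives a function $\rho(x)\in[0,1]$ with $\mathbb E\rho\ge7/8$. Moreover, if $u(x)$ lists an orthonormal basis of $\{\rho f:f\in\mathcal F\}$, then $\|u(x)\|^2\le\tau$ for all $x$.

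Let $g=(\rho,u,uu^\top)$, viewed as a Euclidean vector. It does not depend on $\theta$, and $\|g\|\le2\tau$. Define
$$\delta(\theta)=\sum_{t\in W\setminus\{0\}}\|\mathbb E[g\chi_t]\| .$$
For fixed $t\ne0$ and uniform $\theta$, the function $\chi_t$ is uniform over at least $2^M$ distinct characters. Bessel's inequality gives $\mathbb E_\theta\|\mathbb E[g\chi_t]\|^2\le2^{-M}(2\tau)^2$. Hence $\mathbb E_\theta\delta\le2\tau2^{q-M/2}$. Call $\theta$ exceptional if $\delta(\theta)>\eta$. By Markov's inequality, the exceptional fraction is as stated.

Fix any other $\theta$, and write $\mathbb E'$ for expectation given $\mathcal E$. The conditional density is $\sum_{t'\in W_0}\pm\chi_{t'}$, with constant term 1. Therefore
$$\|\mathbb E'g-\mathbb Eg\|\le\eta,\qquad\|\mathbb E'[\chi_tg]\|\le\eta .$$
Write $\rho f=\langle w,u\rangle$. It follows that
$$\mathbb E'\rho\ge\tfrac{13}{16},\qquad|\mathbb E'[\chi_t\rho f]|\le\eta\|w\|,\qquad\mathbb E'(\rho f)^2\ge\tfrac{15}{16}\|w\|^2 .$$
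Since $|\rho f|\le\sqrt\tau\|w\|$, the last inequality gives $\mathbb E'|\rho f|\ge15\eta\|w\|$.

Let $\Lambda=\mathbb E'[1-\chi_tf]_+$. Pointwise, $[1-\chi_tf]_+\ge(|\rho f|-\chi_t\rho f)/2$, so $\Lambda\ge7\eta\|w\|$. Also $[1-\chi_tf]_+\ge\rho-\chi_t\rho f$, so
$$\Lambda\ge\tfrac{13}{16}-\eta\|w\|\ge\tfrac{13}{16}-\tfrac\Lambda7 .$$
Thus $\Lambda\ge1/2$. ∎

### 2.4 Machines That Are Hard in Every Order

One long parity is not enough, because a good order computes it one partial sum at a time. We therefore mask all partial sums by the unknowns of a linear system that no order can solve locally.

A *unique neighbor* of a set $I$ of rows of a matrix is a column with exactly one nonzero entry in those rows. Let $\alpha=1/(75e^6)$. The next lemma is standard.

**Lemma 8.** For every $k$ there is an invertible $A\in\mathbb F_2^{k\times k}$ with at most 8 ones in each row and column, such that every set $I$ of at most $\alpha k$ rows has at least $2|I|$ unique neighbors.

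*Proof.* Add seven independent random permutation matrices over the integers. For $1\le t\le\alpha k$, the probability that some $t$ rows meet at most $5t$ columns is at most
$$\binom kt\binom k{5t}\Big(\frac{5t}k\Big)^{7t}\le\Big(\frac{25e^6t}{k}\Big)^t\le3^{-t}.$$
These bounds sum to less than 1, so some choice avoids all these events. For that choice, any $t\le\alpha k$ rows meet at least $2\cdot5t-7t=3t$ columns exactly once.

Reduce modulo 2. Then reset the diagonal entries in turn so that every leading principal minor equals 1. This makes the matrix invertible and destroys at most $t$ of those unique neighbors. ∎

**Definition 9.** A subgraph $H$ of $G$ *carries $(k,\ell)$ with load $\lambda$* if every bipartite graph with $k$ vertices per side and maximum degree at most 8 can be drawn in $H$ as follows. Vertices are mapped to sites, which need not be distinct. Each edge is mapped to a walk between the corresponding sites that makes at least $\ell$ visits to sites, counted with repetition. No site receives more than $\lambda$ visits in total.

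Set $k_0=\lceil18/\alpha\rceil$ and $\ell_0=\lceil24/\alpha\rceil$. Suppose we have vertex-disjoint subgraphs, called *pieces*, where each piece $H$ carries $(k_H,\ell_H)$ with load $r/(\ell_0+1)$ and $k_H\ge k_0$. In each piece, draw the row–column graph of the matrix $A$ of Lemma 8, and assign labels as follows.

- Each column $j$ gets a *root* label at its site.
- Each entry $A_{ij}=1$ gets a *wire*. This is a sequence of labels that follows the walk from column $j$ to row $i$, with $\ell_0$ labels for each visit. The predecessor $v^-$ of a wire label $v$ is the previous label on its wire, or the root if $v$ is first.
- *Group* $j$ consists of the root and the wires of column $j$.

The load bound ensures that each site has enough labels. Associate with every label $v$ its own input pair at the same site. Let $\Psi_\theta$ be the sum of the following features:

1. $x_{v,\theta_v}y_vy_{v^-}$, for each wire label $v$;
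2. the product of the last labels on the wires of row $i$, for each row $i$;
3. $y_v$, for each unused label $v$.

Now write signs additively, over $\mathbb F_2$. In one piece, let $\xi$ be the vector of roots. Let $b_i$ be the sum of the selected inputs on all wires of row $i$. The features of this piece all equal $+1$ exactly when each wire label is its root plus the selected inputs up to that label, and
$$A\xi=b.\tag{2}$$
Since $A$ is invertible, exactly one $y$ makes all features $+1$. So $\Psi_\theta$ is a local machine, and this $y$ is $y^*(x)$.

**Theorem 10.** Suppose $\dim\mathcal F\le2^{k_H\ell_H}$ for every piece $H$. Then, for uniform $\theta$,
$$\mathbb E_\theta\inf\mathcal L\ \ge\ \frac\alpha{288}\sum_Hk_H ,$$
where the infimum is over all orders and all LMSBNs built on $\mathcal F$, with target $\Psi_\theta$.

*Proof.* Fix a piece, drop the subscript $H$, and put $q=\lfloor\alpha k/18\rfloor\ge\alpha k/36$.

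*Step 1: isolating the short relations.* For a set $J$ of $q$ columns, let
$$W_J=\{t\in\mathbb F_2^k:\operatorname{supp}(t^\top A)\subseteq J\}.$$
This space has dimension $q$. Call a set of rows *light* if it has at most $\alpha k$ elements and all its unique neighbors lie in $J$. By Lemma 8, a light set has at most $q/2$ elements.

A unique neighbor of a union of two sets is a unique neighbor of one of them. As $q\le\alpha k$, the union of two light sets is therefore light. So there is a largest light set $I_J$, and $|I_J|\le q/2$. Every $t\in W_J$ of weight at most $\alpha k$ has light support, so it is supported in $I_J$.

Let $F_J$ consist of $I_J$ and all rows that meet a column of $J$. Then $|F_J|\le9q\le\alpha k/2$. Let $\overline W_J$ be the image of $W_J$ when the coordinates in $F_J$ are deleted. It has two properties.

- Its dimension is at least $q/2$, since every vector in the kernel of the deletion is supported in $I_J$.
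- Its nonzero vectors have weight at least $\alpha k/2$, since they come from vectors of weight above $\alpha k$.

*Step 2: controlling all orders at once.* Call an input pair *free* if it lies on a wire of a row outside $F_J$. Let $\zeta$ denote all other inputs, including those outside this piece. A vector $t\in\overline W_J$ defines the parity $\sum_it_ib_i$ of free selected inputs. For $t\ne0$, it involves at least $(\alpha k/2)\ell_0\ell\ge12k\ell$ pairs.

For each $J$ and $\zeta$, apply Lemma 7 to these parities and to the restriction of $\mathcal F$ to $\zeta$, with $M=12k\ell$. Define
$$\beta(\theta)=\sum_J\Pr_\zeta[\theta\text{ is exceptional for }(J,\zeta)].$$
There are at most $2^k$ sets $J$, so
$$\mathbb E_\theta\beta\le2^k\cdot2^{10+k-6k\ell}\cdot2^{3k\ell/2}\le\tfrac12 .$$

*Step 3: counting costly labels.* Fix $\theta$ and any network on $\mathcal F$. Let $j_1,\dots,j_q$ be the first $q$ groups of this piece that its order enters. Let $v_a$ be the first label of group $j_a$ in the order, and let $J=\{j_1,\dots,j_q\}$.

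Condition on $\zeta$. All true labels outside the groups of this piece are now constant. Every wire of a column in $J$ belongs to a row in $F_J$. So every true label in group $j_a$ equals $\xi_{j_a}$ plus a constant.

By (2), $\xi_{j_a}=\langle t_a,b\rangle$, where $t_a$ is row $j_a$ of $A^{-1}$. The vectors $t_a$ span $W_J$, so their images $\bar t_a$ span $\overline W_J$. Hence, for at least $q/2$ indices $a$, the vector $\bar t_a$ lies outside the span $W_0$ of $\bar t_1,\dots,\bar t_{a-1}$. These indices do not depend on $\zeta$.

Take such an index, and condition further on the parities in $W_0$. All labels before $v_a$ are then determined, so the score of $v_a$ is a fixed member of $\mathcal F$. Up to a fixed sign, the true label $v_a$ is the parity defined by $\bar t_a$. Unless $\theta$ is exceptional for $(J,\zeta)$, Lemma 7 shows that its conditional expected loss is at least $1/2$.

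The labels of this piece therefore contribute at least $(q/4)(1-\beta(\theta))$ to $\mathcal L$. This bound does not depend on the network. Sum over the pieces and average over $\theta$. ∎

**Remark 11.** Undirected models fit these targets perfectly. Each $\Psi_\theta$ is a large margin Boltzmann machine over one common list of at most $2K$ parity features, with weights in $\{0,1\}$. Its loss is $\sum_v[1-z_v]_+$, where $z_v$ sums the weighted features containing $y_v$. This loss is zero at $y^*$, because every label lies in a feature of weight 1.

**Remark 12.** Theorem 10 also bounds sample size. Suppose an LMSBN is trained on $N$ examples $(x^l,y^l)$ with a fixed kernel $\kappa(x,x^l,\langle y_{<i},y^l_{<i}\rangle)$ and optional biases. Gaussian and polynomial kernels have this form, up to a factor depending on $i$. The network is built on a space of dimension at most $(2K+1)N+1$ that depends only on the training inputs. These are independent of $\theta$. So, if that dimension satisfies the hypothesis of Theorem 10, some $\theta$ forces the stated loss on average over the sample, whatever the regularization.

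### 2.5 Lower Bound for General Graphs

It remains to find pieces in an arbitrary $G$. For a connected subgraph $H$ with $p\ge2$ sites, consider random paths in $H$ whose two endpoints are independent and uniform. Let $\sigma(H)$ be the largest $\sigma$ for which some such random path contains each site with probability at most $1/\sigma$. Then $1\le\sigma(H)\le p$.

We use the max-flow min-cut theorem of Leighton and Rao (1999) in the following form. There are a set $X$ of sites of $H$, with $1\le|X|\le p/2$, and a random path as above that uses each edge with probability $O\big(|X|\log p/(p|\partial X|)\big)$. Here $\partial X$ is the set of edges of $H$ leaving $X$. Since degrees are bounded, the same estimate holds for sites. Thus
$$|\partial X|\le C\log n\cdot\sigma(H)\,|X|/p.\tag{3}$$

**Lemma 13.** $G$ has vertex-disjoint connected subgraphs $H$, each with more than $m$ sites, such that $\sum_H\sigma(H)\ge c\,s(m)/\log^2n$.

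*Proof.* Assume $n>m$, and let $\nu$ be the largest possible value of the sum. Delete edges in phases, with thresholds $\mu=2^jm$ for $j=\lceil\log(n/m)\rceil-1,\dots,0$. At the start of a phase, every component has at most $2\mu$ sites. While some component has more than $\mu$ sites, delete the cut $\partial X$ that (3) gives for it.

Within a phase, each initial component yields a nested sequence $H^1\supset H^2\supset\cdots$ of components that get cut. The corresponding sets $X^1,X^2,\dots$ are disjoint, since each has at most $\mu$ sites and is not cut again in this phase. The number of edges deleted from this initial component is at most
$$C\log n\sum_a\sigma(H^a)\frac{|X^a|}\mu\le2C\log n\cdot\max_a\sigma(H^a).$$
The maximizers from different initial components are disjoint. So a phase deletes at most $2C\nu\log n$ edges.

There are $O(\log n)$ phases, and afterwards all components have at most $m$ sites. Choosing one endpoint of each deleted edge gives $s(m)=O(\nu\log^2n)$. ∎

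**Lemma 14.** Let $H$ be a connected subgraph with $p\ge2$ sites, let $\sigma=\sigma(H)$, and let $\lambda\ge C\log n$. Then $H$ carries $(k,\ell)$ with load $\lambda$, where
$$k=\Big\lfloor\frac{\lambda\sigma}{48(4\Delta+1)}\Big\rfloor,\qquad\ell=\lceil p/\sigma\rceil .$$

*Proof.* Walking around a spanning tree gives a cyclic sequence of length $2(p-1)\ge\ell$, in which each site occurs between 1 and $\Delta$ times. The *detour* of a site starts at a designated occurrence of that site, runs through $\ell$ consecutive terms, and returns the same way. The detour of a uniform site visits a given site at most $2\Delta$ times, and at most $2\Delta\ell/p\le4\Delta/\sigma$ times on average.

Map the vertices of the bipartite graph to independent uniform sites. For each edge, take the detour of one endpoint. Follow it by a path to the other endpoint, drawn independently from the law that defines $\sigma$, conditioned on the endpoints. This walk visits a given site at most $2\Delta+1$ times, and at most $(4\Delta+1)/\sigma$ times on average.

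Split the edges into eight matchings, by König's theorem. Within one matching the walks are independent, and their expected number of visits to a site is at most $\lambda/48$. By the Chernoff bound, this number exceeds $\lambda/8$ with probability at most $2^{-\lambda/(16\Delta+8)}$. A union bound over the eight matchings and the $p$ sites completes the proof. ∎

**Theorem 15.** Let $r\ge C\log n$, and put $h=c\,r\,s(m)/\log^2n$. For every space $\mathcal F$ of dimension at most $2^{crm}$, there is a local machine on $G$ for which every LMSBN on $\mathcal F$, in every order, has $\mathcal L\ge h$. Every such LMSBN that represents the machine satisfies (1).

*Proof.* Use the subgraphs of Lemma 13 as pieces, and apply Lemma 14 with $\lambda=r/(\ell_0+1)$. If $C$ is large, every piece has $k_H\ge k_0$ and $k_H=\Omega(r\sigma(H))$. It also has $k_H\ell_H=\Omega(rm)$, because it has more than $m$ sites. Theorem 10 gives a $\theta$ with $\inf\mathcal L\ge h$, and Lemma 4 gives (1). ∎

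Let $R(G)$ be the infimum of those $R$ for which one space of dimension at most $2^R$ allows every local machine on $G$ to be represented with $\mathbb E\,T\le2^R$.

**Corollary 16.** If $G$ has an edge and $r\ge C\log n$, then
$$\frac{c\,r\,\iota}{\log^2n}\le R(G)\le C\,r\,\iota .$$

*Proof.* For the upper bound, apply Theorem 5 with an $m$ that attains $\iota$, and note that $K\le2^{2r}$. For the lower bound, apply Theorem 15 with $m=\lfloor\iota/2\rfloor\ge\iota/3$. Then $s(m)\ge\iota-m\ge\iota/2$. ∎

Adding $Z$ to each component of $G-Z$ gives the bags of a tree decomposition, so the treewidth is less than $\iota$. In the worst case over machines on $G$, LMSBNs therefore cannot improve the junction tree exponent by more than $O(\log^2n)$.

They can be far worse. If $G$ is connected and $Z\neq\emptyset$, then $G-Z$ has at most $\Delta|Z|$ components. Hence $\iota\ge\sqrt{n/\Delta}$ for every connected $G$, including trees.

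## 3 Related Models

The closest work is that of Miao and Rao (2010, 2012). They bound the time in terms of the loss, and do not bound the attainable loss. LMSBNs are closely related to *classifier chains* (Read et al., 2011), and Theorem 10 applies to any chain of linear classifiers evaluated by the hinge loss on the true prefixes.

Several limitations of directed models are known. The *label bias* separation of Andor et al. (2016) restricts how much of the input a score can see, whereas our scores see all of it. Lin et al. (2021) separate autoregressive from energy-based models under complexity assumptions. Arnon et al. (2026) show that the output of a pseudorandom generator cannot be sampled sequentially in any fixed order. These last two results cover more general scoring functions than ours, but they rest on hardness assumptions and do not give a trade-off for a prescribed graph. Pachet and Roy (2026) prove that exact autoregressive decoding is NP-hard, and Biswal et al. (2026) study the choice of order for Ising models.

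For a single output, dimension lower bounds are known for exact sign representation (Forster, 2002), for the square loss (Kamath et al., 2020), and for convex losses with bounded weights (Malach and Shalev-Shwartz, 2022). Lemma 7 combines their orthogonality argument with a Forster-style rescaling, supplied here by Cohen et al. (2015). Hiding a variable inside a pair is the device of Krause and Pudlák (1997) and Sherstov (2011).

Alekhnovich et al. (2005) used full-rank expanders and a closure argument against myopic satisfiability algorithms. Step 1 of Theorem 10 is an argument of this kind. Embedding a hard instance in an arbitrary graph by multicommodity flow follows Marx (2010), whose conditional lower bound is in terms of treewidth. The exponent $1/d$ below also appears in the bound of Bravyi et al. (2010) for local classical codes, and subdivided codes show that their bound is essentially tight (Baspin, 2023; Lin et al., 2023).

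Our contribution is the two-sided trade-off between features and search. Its main ingredient is the masked-wire construction, in which every order meets many costly labels in each piece.

## 4 Chains and Grids

On grids the walks can be chosen explicitly. This removes both the logarithmic loss and the need for growing $r$. In this section, constants may depend on $d$ and $r$.

**Theorem 17.** For every $d\ge1$ there is an $r_0(d)$, with $r_0(1)=1$, such that the following holds for each fixed $r\ge r_0(d)$. Let $G$ be a sufficiently large $d$-dimensional grid with equal sides. Let $K^2\le D\le2^{cK}$, and put $h=K/(\log D)^{1/d}$.

(a) On some space of dimension at most $D$, every local machine is represented with $L(x,y^*(x))\le Ch$ and $T(x)\le(K+1)2^{Ch}$ for all $x$.

(b) For every space of dimension at most $D$, some local machine forces $\mathcal L\ge ch$ on every LMSBN built on it. Those that represent the machine satisfy (1) with $ch$ in place of $h$.

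*Proof.* (a) Removing the sites that have a coordinate divisible by $a+1$ shows that $s(a^d)\le dn/(a+1)$. Apply Theorem 5 with $m=a^d$, where $a$ is a small constant multiple of $(\log D)^{1/d}$, rounded down.

(b) By Lemma 4, it suffices to bound $\mathcal L$.

*Case $d\ge2$.* Let $a=\lceil(\log D)^{1/d}\rceil$. The grid contains at least $n/(2a)^d$ disjoint cubes $[a]^d$. We claim that each carries $(k_0a^{d-1},a)$ with load $8k_0(6d+2)$.

Place $k_0$ vertices from each side of the bipartite graph at every site of the face $[a]^{d-1}\times\{1\}$. By König's theorem, the edges split into $8k_0$ partial permutations of the face. Extend each to a permutation. It suffices to route one permutation with load $6d+2$.

A permutation of a product $P\times Q$ is a composition of three permutations that change only the $P$-, the $Q$- and the $P$-coordinate, respectively. This is again König's theorem. By induction, a permutation of the face is a composition of at most $2d$ permutations that each change one coordinate.

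Such a permutation acts separately on parallel lines, and each line spans its own square with the last axis. In that square, route $i$ to $j$ along straight segments through
$$(i,1),\quad(i,i),\quad(j,i),\quad(j,1).$$
Each site is visited at most three times. Finally, begin every walk with a trip to the opposite face and back. This gives each walk at least $a$ visits and adds at most 2 to the load, proving the claim.

Take $r_0(d)=8k_0(6d+2)(\ell_0+1)$. Since $k_0a^d\ge\log D$, Theorem 10 applies. It gives an expected loss of $\Omega(na^{d-1}/a^d)=\Omega(h)$.

*Case $d=1$.* We use one label per site. Let $\ell=\lceil C\log D\rceil$, and cut the chain into blocks of $2\ell+1$ sites. Give each unused label the term $y_v$. On a block with sites $0,\dots,2\ell$, use
$$3\sum_{v=1}^{2\ell}x_{v,\theta_v}y_{v-1}y_v+(1+x_{0,1})y_0+y_{2\ell}.$$
The unique maximizer makes every term of the sum positive. It has $y_0=+1$ if $x_{0,1}=+1$, and $y_{2\ell}=+1$ otherwise. In this sense, the input chooses which end is pinned.

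For each site $v$ of the block, fix an end at distance at least $\ell$ from $v$. With probability $1/2$ that end is pinned. Then $y^*_v$ is the parity of the selected inputs on the edges between $v$ and that end. Condition on all other inputs, and apply Lemma 7 with $q=1$ and $M=\ell$.

Let $\beta(\theta)$ be the sum over $v$ of the probability that $\theta$ is exceptional, given that this end is pinned. For large $C$,
$$\mathbb E_\theta\beta\le(2\ell+1)2^{11-\ell/2}D^{3/2}\le\tfrac12 .$$
In any order, the first label of the block is preceded only by labels that do not depend on the inputs of the block. So its expected loss is at least $(1-\beta(\theta))/4$. Summing over the $\Omega(K/\log D)$ blocks and averaging over $\theta$ proves the bound. ∎

Taking $\log D=K^{d/(d+1)}$ gives $R(G)=\Theta(K^{d/(d+1)})$ for the same values of $r$. The table compares the resulting worst-case costs for exact representation.

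| Graph | Junction tree time | Best loss with $K^{O(1)}$ features | Best bound $2^{R(G)}$ on both features and BB time |
|---|---|---|---|
| Chain | $O(K)$ | $\Theta(K/\log K)$ | $2^{\Theta(K^{1/2})}$ |
| Square grid | $2^{O(K^{1/2})}$ | $\Theta(K/\sqrt{\log K})$ | $2^{\Theta(K^{2/3})}$ |
| Cubic grid | $2^{O(K^{2/3})}$ | $\Theta(K/(\log K)^{1/3})$ | $2^{\Theta(K^{3/4})}$ |

For polynomial $D$, the guarantee $1-\mathcal L/S$ is thus vacuous on some first-order binary chain unless $S=\Omega(K/\log K)$. If the network represents that chain, BB actually visits $2^{\Omega(K/\log K)}$ nodes on a fraction $\Omega(1/\log K)$ of the inputs.

## 5 Conclusions

LMSBNs obey a representation-efficiency trade-off of their own. Features pay for the components of the graph, and search pays for the separator between them. On chains, and on grids with large constant $r$, this description is tight up to constants in the exponents. On every bounded-degree graph with $r\ge C\log n$, it is tight up to a factor $\log^2n$. Removing that factor, and reaching $r=1$ for general graphs, remain open.

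Our loss bounds hold for all networks on a fixed feature space. Our time bounds concern BB run to termination on networks that represent the target exactly. We do not bound the 0–1 error of inexact networks, a kind of question that Kamath et al. (2020) relate to open problems in circuit complexity. Features learned from the labels are also outside our model.
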